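\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cam}{\mathcal{C}_{am}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On bivariate Archimax copulas determined by their supports or null sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The results in \citep{D} describe where a bivariate Archimax copula places its mass in terms of its Williamson measure $\gamma$ and its Pickands dependence measure $\vartheta$. We ask whether, conversely, the location of the mass identifies the copula within the Archimax family.
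We prove that an Archimax copula with nowhere dense support is determined by its support, and that an Archimax copula without absolutely continuous component is determined by its null sets, with the same exceptions in both cases. These occur precisely when $\vartheta=w\delta_L+(1-2w)\delta_{1/2}+w\delta_{1-L}$ with $0<L<\frac12$ and $0<w\le\frac12$, and $\gamma$ is discrete with atoms forming an unbounded geometric progression of ratio $\frac{1-L}{L}$. The Archimax copulas sharing the support of such an exception form an explicit one-parameter family.\\
For non-strict generators and measures $\vartheta$ whose support has endpoints $0<L<R<1$, we show that the outline of the support already determines the copula if $\log\frac{1-L}{L}/\log\frac{R}{1-R}$ is irrational, and we give counterexamples whenever this ratio is rational.
\end{abstract}

{\small\textit{2020 MSC}: 62H05, 60E05, 60A10, 39B22}

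\section{Introduction}
An Archimax copula combines a convex Archimedean generator $\psi$, with pseudo-inverse $\varphi$, and a Pickands dependence function $A$ through the formula
\[
C(x,y)=\psi\left((\varphi(x)+\varphi(y))\,A\left(\frac{\varphi(x)}{\varphi(x)+\varphi(y)}\right)\right),\qquad x,y\in(0,1).
\]
The family $\Cam$ of these copulas was introduced in \citep{CFG}. Choosing $A\equiv1$ gives the Archimedean copulas, and $\psi(z)=e^{-z}$ gives the Extreme Value copulas (EVCs). The generator can be encoded by a probability measure $\gamma$ on $(0,\infty)$, its Williamson measure \citep{MN,KDT}, and $A$ by a probability measure $\vartheta$ on $[0,1]$, its Pickands dependence measure. We write $L$ and $R$ for the smallest and the largest point of $\supp(\vartheta)$.

Mass distributions were studied in \citep{MS,TSF} for EVCs, in \citep{FT,KDT} for Archimedean copulas, and in \citep{D} for the whole family $\Cam$. The last paper shows that the support lies in a region $S_{L,R}$ bounded by three curves $f^0$, $g^L$, $g^R$, and that it fills this region if $\gamma$ or $\vartheta$ has full support. It also constructs Archimax copulas without absolutely continuous component, among them one that lives on a web of finitely many increasing and decreasing curves.

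This suggests an inverse problem: \emph{if we know where an Archimax copula puts its mass, but not how much it puts there, do we know the copula?} For EVCs the support is of little help, since it depends only on $L$ and $R$ \citep{MS,TSF}. For $\Cam$ the question does not seem to have been raised. The identifiability results in \citep{CFN,DT} start from the complete copula and ask for $\psi$ and $A$. The work on doubly stochastic measures with prescribed support \citep{SS,HW} asks for uniqueness among all copulas. Here uniqueness is always meant within $\Cam$.

Our first result is a converse of the support theorems in \citep{D}. Suppose that $\psi$ is non-strict and $0<L<R<1$. If $\log\frac{1-L}{L}/\log\frac{R}{1-R}$ is irrational, then $C$ is determined by its support, and also by the three curves $f^0,g^L,g^R$. For every pair $L,R$ with rational ratio there is a counterexample (Theorem \ref{thm:outline}).

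Our main result, Theorem \ref{thm:main}, solves the problem completely for two classes. An Archimax copula with nowhere dense support is determined by its support, and one without absolutely continuous component is determined by its null sets, unless $\gamma$ and $\vartheta$ are related in one particular way. In the exceptional case $0<L=1-R<\frac12$, the measure $\vartheta$ is concentrated on $\{L,\frac12,R\}$, and $\gamma$ is discrete with atoms forming an unbounded geometric progression of ratio $R/L$. We then find all Archimax copulas with the given support.

Two related results follow from the same method. If $\vartheta$ is singular without atoms and $\gamma$ has no absolutely continuous component, then $C$ is not absolutely continuous with respect to any other Archimax copula (Theorem \ref{thm:dom}). If $\psi$ is strict, the support of $C$ is nowhere dense and $\supp(\vartheta)$ satisfies a non-lattice condition, then the support determines $\vartheta$ even when the margins are unknown (Theorem \ref{thm:margins}).

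The paper is organized as follows. Section \ref{sec:not} fixes notation. Section \ref{sec:mass} describes supports and null sets in terms of two families of curves and introduces the change of variables used to compare two copulas. Section \ref{sec:outline} treats the outline of the support. The exceptional copulas are constructed in Section \ref{sec:geo}, and Section \ref{sec:main} shows that there are no others in the two classes above. Section \ref{sec:rel} contains the related results. An auxiliary lemma is proved in the Appendix.

\section{Notation and preliminaries}\label{sec:not}
\subsection{General notation}
We write $\I=[0,1]$, $\lambda$ for Lebesgue measure, $\mu_C$ for the doubly stochastic measure of a copula $C$, and $\mu_C^{abs}$ for its absolutely continuous component. As in \citep{D}, a univariate measure is called singular if it has no atoms and is concentrated on a $\lambda$-null set. Left derivatives are denoted by $D^-$.

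An \emph{increasing (decreasing) curve} is the graph of a continuous, strictly increasing (decreasing) function on an open interval. A subset of $(0,\infty)$ is \emph{lattice} if it is contained in $q^{\Z}=\{q^k\colon k\in\Z\}$ for some $q>1$. A non-lattice set generates a dense multiplicative subgroup of $(0,\infty)$.

We say that $C\in\Cam$ is \emph{determined by its support} if no other $\tilde C\in\Cam$ satisfies $\supp(\mu_{\tilde C})=\supp(\mu_C)$. It is \emph{determined by its null sets} if there is no other $\tilde C\in\Cam$ for which $\mu_{\tilde C}$ and $\mu_C$ are equivalent measures. The copula $M(x,y)=\min\{x,y\}$ has both properties, being the only copula concentrated on the diagonal. From now on all Archimax copulas are assumed to differ from $M$, which means $L<\frac12<R$.

\subsection{Archimax copulas}
The following facts are taken from \citep[Section 2.2]{D} and rewritten in homogeneous form. Given probability measures $\gamma$ on $(0,\infty)$ and $\vartheta$ on $\I$, the latter with mean $\frac12$, put
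\[
\psi(z)=\int(1-tz)_+\dd\gamma(t),\qquad \ell(a,b)=2\int\max\{(1-s)a,sb\}\dd\vartheta(s).
\]
Then $A(t)=\ell(t,1-t)$ and $C(x,y)=C_{\gamma,\vartheta}(x,y)=\psi(\ell(\varphi(x),\varphi(y)))$. The function $\ell$ is convex, positively homogeneous and non-decreasing in each variable, and $\max\{a,b\}\le\ell(a,b)\le a+b$. Let $z_0=\varphi(0)$; the generator is strict if $z_0=\infty$. By convexity, $\varphi\colon(0,1)\to(0,z_0)$ is a locally bi-Lipschitz bijection. \emph{Rescaling} the generator, that is, replacing $\psi(z)$ by $\psi(kz)$, does not change $C$.

Let $\rho$ be the image of $t\dd\gamma(t)$ under $t\mapsto1/t$, so that $-D^-\psi(z)=\rho([z,\infty))$. Let $\bar\nu$ be the image of the probability measure $2(1-s)\dd\vartheta(s)$ under $s\mapsto\frac1s-1$, and let $\nu$ be its restriction to $(0,\infty)$. Taking supports in $(0,\infty)$, we define
\[
\Lambda=\supp(\rho),\qquad \Sigma=\supp(\nu),\qquad c_-=\tfrac1R-1\in[0,1),\qquad c_+=\tfrac1L-1\in(1,\infty].
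\]
Then $\sup\Lambda=z_0$, and $\psi$ is affine near $z>0$ if and only if $z\notin\Lambda$. Similarly, $\ell$ is linear near $(a,b)\in(0,\infty)^2$ if and only if $b/a\notin\Sigma$. The set $\Sigma$ lies in $[c_-,c_+]$. It contains $c_-$ if $c_->0$, and $c_+$ if $c_+<\infty$. Moreover, $\ell(a,b)>\max\{a,b\}$ exactly when $c_-<b/a<c_+$.

For $(X,Y)\sim C$, the Markov kernel found in \citep[Theorem 4.1]{D} takes the form
\begin{equation}\label{eq:kernel}
\mathbb{P}\big(\varphi(Y)\ge b\mid\varphi(X)=a\big)=\frac{\rho([\ell(a,b),\infty))}{\rho([a,\infty))}\;\bar\nu\big([b/a,\infty]\big),\qquad 0<a<z_0,\ b>0.
\end{equation}

\section{Rays, arcs and mass distributions}\label{sec:mass}
\subsection{Supports and null sets}
We work in the square $Q=(0,z_0)^2$. Let $m$ be the law of $(\varphi(X),\varphi(Y))$ and $Z$ its support in $Q$. The support of $\mu_C$ is the closure of $(\psi\times\psi)(Z)$. For $c,r\in(0,\infty)$ define the \emph{ray} $\G_c$ and the \emph{arc} $\F_r$ by
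\[
\G_c=\{(a,ca)\colon a>0,\ \ell(a,ca)<z_0\},\qquad \F_r=\{(a,b)\in(0,\infty)^2\colon \ell(a,b)=r,\ c_-<b/a<c_+\}.
\]
They correspond to parts of the graphs of the functions $g^{1/(1+c)}$ and $f^{\psi(r)}$ of \citep{D}. The region $S_{L,R}\cap(0,1)^2$ corresponds to
\[
D=\{(a,b)\in Q\colon c_-\le b/a\le c_+,\ \ell(a,b)\le z_0\}.
\]
We have $\F_r=r\F_1\subseteq(0,r)^2$, and each coordinate has supremum $r$ on $\F_r$. The arc $\F_1$ is the graph of a concave, strictly decreasing bijection $(1/c_+,1)\to(c_-,1)$. Conversely, every such bijection arises from exactly one $\ell$, namely the Minkowski functional of the smallest closed lower set of $[0,\infty)^2$ containing its graph.

Along an increasing curve $\ell$ is strictly increasing, and along a decreasing curve neither coordinate attains its supremum. This gives the following observation.

\begin{Rem}\label{rem:curves}
An increasing curve on which $b/a=c$ and $\ell\le z_0$ is contained in $\G_c$. A decreasing curve on which $\ell=r$ is contained in $\F_r$.
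\end{Rem}

The splitting of the mass in the next lemma goes back to \citep{CFG}. We derive the form we need from eq.~\eqref{eq:kernel}.

\begin{Lemma}\label{lem:null}
A Borel set $E\subseteq Q$ satisfies $m(E)=0$ if and only if $E\cap\G_c$ has length zero for $\nu$-almost every $c$ and $E\cap\F_r$ has length zero for $\rho$-almost every $r$.
\end{Lemma}
\begin{proof}
For $r\ge a$ let $\sigma_r(a)=\max\{b\ge0\colon\ell(a,b)\le r\}$. By eq.~\eqref{eq:kernel}, given $\varphi(X)=a$, the variable $\varphi(Y)$ is distributed as $\min\{ca,\sigma_r(a)\}$, where $c$ has law $\bar\nu$, and $r$ is independent of $c$ and has law $\rho$ conditioned on $[a,\infty)$. The density of $\varphi(X)$ is $\rho([a,\infty))$. Separating the cases $ca\le\sigma_r(a)$ and $ca>\sigma_r(a)$, we obtain
\begin{align*}
m(E)={}&\iint\mathbf 1_E(a,ca)\,\rho([\ell(a,ca),\infty))\dd\lambda(a)\dd\nu(c)\\
&+\int\!\!\int_{(0,r)}\mathbf 1_E(a,\sigma_r(a))\,\bar\nu\big((\sigma_r(a)/a,\infty]\big)\dd\lambda(a)\dd\rho(r).
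\end{align*}
The first weight is positive if $\ell(a,ca)<z_0$ and zero if $\ell(a,ca)>z_0$. The second is positive exactly when $\sigma_r(a)<c_+a$, which for $a<r$ means $(a,\sigma_r(a))\in\F_r$.
\end{proof}

\begin{Cor}\label{cor:supp}
The following assertions hold:
\begin{itemize}
\item[$(i)$] $Z=\{(a,b)\in D\colon b/a\in\Sigma\text{ or }\ell(a,b)\in\Lambda\}$. In particular, $\supp(\mu_C)$ is nowhere dense if and only if $\supp(\gamma)$ and $\supp(\vartheta)$ are.
\item[$(ii)$] There are $\lambda$-null sets $\Sigma_0\subseteq\Sigma$ and $\Lambda_0\subseteq\Lambda$ such that the part of $m$ orthogonal to planar Lebesgue measure is concentrated on $N=\{(a,b)\in D\colon b/a\in\Sigma_0\text{ or }\ell(a,b)\in\Lambda_0\}$.
\item[$(iii)$] $\mu_C^{abs}=0$ if and only if neither $\gamma$ nor $\vartheta$ has an absolutely continuous component.
\end{itemize}
\end{Cor}
\begin{proof}
The map $(a,b)\mapsto(\ell(a,b),b/a)$ is a locally bi-Lipschitz homeomorphism of $(0,\infty)^2$. By Lemma \ref{lem:null} it carries $m$ to a measure equivalent to $\lambda|_{(0,z_0)}\otimes\nu+\rho\otimes\lambda|_{(c_-,c_+)}$. Taking supports gives $(i)$, and the Lebesgue decompositions of $\nu$ and $\rho$ give $(ii)$ and $(iii)$.
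\end{proof}

\subsection{Comparing two Archimax copulas}
Objects belonging to a second copula $\tilde C\in\Cam$ carry a tilde. We compare $C$ and $\tilde C$ by means of
\[
h=\tilde\varphi\circ\psi\colon(0,z_0)\to(0,\tilde z_0),\qquad H=h\times h\colon Q\to\tilde Q .
\]
The function $h$ is an increasing, locally bi-Lipschitz bijection, and we set $h(0)=0$, $h(z_0)=\tilde z_0$. The two copulas have the same support if and only if $H(Z)=\tilde Z$. A \emph{power function} is a function $a\mapsto ka^p$ with $k,p>0$. That power functions describe the ambiguity of the pair $(\psi,A)$ is known \citep{CFN,DT}, and the argument for $(i)$ below follows \citep{DT}.

\begin{Lemma}\label{lem:power}
The following assertions hold:
\begin{itemize}
\item[$(i)$] If $C=\tilde C$, then $h$ is a power function.
\item[$(ii)$] If $h$ is a power function and $\tilde\ell\circ H=h(r)$ on $\F_r$ for one $r\in\Lambda$, then $C=\tilde C$.
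\item[$(iii)$] If $\Sigma$ is non-lattice and $H$ maps every $\G_c$, $c\in\Sigma$, into a ray, then $h$ is a power function on $(0,z_0/2)$.
\end{itemize}
\end{Lemma}
\begin{proof}
By \citep[Theorem 5.1]{D}, the Kendall distribution function of $C$ equals $t-(1-\tau_A)\varphi(t)/\varphi'(t)$ for almost every $t$, where $\tau_A<1$ is Kendall's tau of the EVC associated with $A$. If $C=\tilde C$, then $(\log\tilde\varphi)'$ is therefore a constant multiple of $(\log\varphi)'$ almost everywhere. This proves $(i)$.

For $(ii)$, extend $h$ to $[0,\infty)$ as a power function, so that $\tilde\psi\circ h=\psi$ everywhere. By homogeneity and continuity, $\tilde\ell\circ H=h\circ\ell$ holds whenever $c_-\le b/a\le c_+$. For $b<c_-a$ we have
\[
h(a)\le\tilde\ell(h(a),h(b))\le\tilde\ell(h(a),h(c_-a))=h(a),
\]
so the identity holds there too. The case $b>c_+a$ is symmetric. Applying $\tilde\psi$ gives $\tilde C=C$.

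For $(iii)$, note that $\ell<z_0$ on $(0,z_0/2)^2$. Hence $h(\min\{c,1/c\}\,a)/h(a)$ is constant on $(0,z_0/2)$ for every $c\in\Sigma$, and Lemma \ref{lem:aux} applies.
\end{proof}

\section{The outline of the support}\label{sec:outline}
If $\psi$ is non-strict and $0<L<R<1$, then $S_{L,R}$ is a curvilinear triangle with sides $f^0$, $g^L$ and $g^R$. The next theorem makes no assumption on how the mass is spread inside this triangle.

\begin{theorem}\label{thm:outline}
Let $0<L<\frac12<R<1$ and $\omega=\log\frac{1-L}{L}\big/\log\frac{R}{1-R}$. Then the following assertions hold:
\begin{itemize}
\item[$(i)$] Suppose that $\omega$ is irrational and that $C\in\Cam$ has a non-strict generator and the given values $L,R$. If $\tilde C\in\Cam$ satisfies $\supp(\mu_{\tilde C})=\supp(\mu_C)$ or $\tilde S_{\tilde L,\tilde R}=S_{L,R}$, then $\tilde C=C$.
\item[$(ii)$] If $\omega$ is rational, there are $C\in\Cam$ with a non-strict generator and the given values $L,R$, and $\tilde C\in\Cam$ with $\tilde C\ne C$, such that $\supp(\mu_C)=S_{L,R}=\tilde S_{\tilde L,\tilde R}=\supp(\mu_{\tilde C})$.
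\end{itemize}
\end{theorem}
\begin{proof}
For $(i)$, let $(V,\tilde V)$ be $(Z,\tilde Z)$ or $(D,\tilde D)$, according to the hypothesis, so that $H(V)=\tilde V$. If $\tilde c_-=0$, then any arc $\tilde\F_r$ with $r\in\tilde\Lambda$ contains points tending to $(r,0)$. Their preimages under $H$ belong to $V$ and eventually violate $b\ge c_-a$. So $\tilde c_->0$, and likewise $\tilde c_+<\infty$.

It follows that the lowest point of $V$ above $a\in(0,z_0)$ is $(a,c_-a)$, and that the corresponding statement holds for $\tilde V$. Arguing in the same way with horizontal sections, we get
\[
h(c_-a)=\tilde c_-h(a),\qquad h(a/c_+)=h(a)/\tilde c_+,\qquad 0<a<z_0 .
\]
Since $\omega=\log(1/c_+)/\log c_-$ is irrational, Lemma \ref{lem:aux} shows that $h$ is a power function. In particular $\tilde z_0<\infty$. The arc $\F_{z_0}$ consists of those points of $V$ that no point of $V$ exceeds strictly in both coordinates, and the same is true of $\tilde\F_{\tilde z_0}$ in $\tilde V$. Thus $H(\F_{z_0})=\tilde\F_{\tilde z_0}$, and Lemma \ref{lem:power}$(ii)$ gives $\tilde C=C$.

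For $(ii)$, choose $q>1$ with $c_-,c_+\in q^{\Z}$. Let $\psi(z)=(1-z)_+$. Let $\sigma\colon[1/c_+,1]\to[c_-,1]$ be a $C^2$ bijection with $\sigma'<0$ and $\sigma''<0$, and let $\ell$ be the function determined by its graph. Put
\[
h(a)=a^p\exp\big(\varepsilon\sin(2\pi\log a/\log q)\big),\qquad\text{so that }h(1)=1\text{ and } h(qa)=q^ph(a).
\]
Choose $p>1$ close to $1$ and then $\varepsilon>0$ small. Then $h',h''>0$ on $[1,q]$, hence on $(0,\infty)$. Moreover $\tilde\sigma=h\circ\sigma\circ h^{-1}$ still satisfies $\tilde\sigma'<0$ and $\tilde\sigma''<0$, because $h$ is $C^2$-close to the identity on the compact intervals involved. As $h^{-1}$ is concave, $\tilde\psi=\psi\circ h^{-1}$ is a convex generator. Together with $\tilde\sigma$ it defines $\tilde C\in\Cam$ with $\tilde c_\pm=c_\pm^p$ and $\tilde D=H(D)$. Strict concavity of $\sigma$ and $\tilde\sigma$ gives $Z=D$ and $\tilde Z=\tilde D$ by Corollary \ref{cor:supp}. Finally, $\tilde C\ne C$ by Lemma \ref{lem:power}$(i)$.
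\end{proof}

\section{Geometric Archimax copulas}\label{sec:geo}
We call the pair $(\gamma,\vartheta)$, and the copula $C_{\gamma,\vartheta}$, \emph{geometric} if the following two conditions hold:
\begin{itemize}
\item[(G1)] $\vartheta=w\delta_L+(1-2w)\delta_{1/2}+w\delta_{1-L}$ with $0<L<\frac12$ and $0<w\le\frac12$;
\item[(G2)] $\gamma$ is discrete, and its set of atoms is $\{tq^k\colon k\in\Z\}$ or $\{tq^k\colon k\in\Z,\ k\ge0\}$, where $t>0$ and $q=\frac{1-L}{L}$.
\end{itemize}
Since $\vartheta$ has mean $\frac12$, this is equivalent to saying that, after rescaling $\psi$,
\begin{equation}\label{eq:geo}
c_+=1/c_-=q\in(1,\infty),\qquad \Sigma\subseteq\{1/q,1,q\},\qquad \Lambda=q^{\Z}\cap(0,z_0].
\end{equation}
Assume \eqref{eq:geo}. For $u>1$ let $h_u$ be the homeomorphism of $[0,\infty)$ that maps $q^k$ to $u^k$ for all $k\in\Z$ and is affine between these points. It satisfies $h_u(qa)=uh_u(a)$. With $\Delta_k=\psi(q^{k-1})-\psi(q^k)$, we call $u$ \emph{admissible} if
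\[
\Delta_k<u\,\Delta_{k-1}\qquad\text{whenever }q^k\le z_0 .
\]
The slope of $\psi\circ h_u^{-1}$ on $[u^{k-1},u^k]$ is $-\Delta_k/(u^k-u^{k-1})$. So $u$ is admissible exactly when $\psi\circ h_u^{-1}$ is convex and has a kink at every point of $h_u(\Lambda)$. In particular, the admissible numbers form an interval containing $[q,\infty)$.

\begin{Lemma}\label{lem:geo}
Let $C$ satisfy \eqref{eq:geo}. For every admissible $u$ there is a copula $C^{(u)}\in\Cam$ with generator $\psi\circ h_u^{-1}$ whose arc of level $1$ is $(h_u\times h_u)(\F_1)$. These copulas are pairwise distinct, $C^{(q)}=C$, and all of them have the same null sets and the same support.
\end{Lemma}
\begin{proof}
The arc $\F_1$ joins $(1/q,1)$ to $(1,1/q)$ and is straight except for a possible vertex on the diagonal. On $[1/q,1]^2$ the map $H=h_u\times h_u$ is a homothety onto $[1/u,1]^2$. Hence $H(\F_1)$ is again the graph of a concave, strictly decreasing bijection, and $\tilde C=C^{(u)}$ is well defined. We have $\tilde\Sigma=h_u(\Sigma)$ and $\tilde\Lambda=h_u(\Lambda)$.

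From $h_u(qa)=uh_u(a)$ we obtain $H(\F_r)=\tilde\F_{h_u(r)}$ for $r\in\Lambda$, and then $H(\G_c)=\tilde\G_{h_u(c)}$ for $c\in\Sigma$. Every point of $\Sigma,\Lambda,\tilde\Sigma,\tilde\Lambda$ is an atom of the respective measure, and $H$ is locally bi-Lipschitz. By Lemma \ref{lem:null}, $\mu_C$ and $\mu_{\tilde C}$ are equivalent, so they also have the same support. For $u\ne v$ the function $h_v\circ h_u^{-1}$ has kinks arbitrarily close to $0$, and Lemma \ref{lem:power}$(i)$ gives $C^{(u)}\ne C^{(v)}$.
\end{proof}

\begin{Ex}[A ladder]
For $q>2$ let $\vartheta=\frac12(\delta_{1/(1+q)}+\delta_{q/(1+q)})$. Let $\psi$ be the non-strict generator with $\psi(q^{-k})=1-2^{-k}$ for $k\ge0$ that is affine between these points. In the coordinates $(1-x,1-y)$ the support of the copula consists of two rails, running from $(0,0)$ to $(1,\frac12)$ and to $(\frac12,1)$, and of the rungs joining $(2^{-k},2^{-k-1})$ to $(2^{-k-1},2^{-k})$ for $k\ge0$. This set does not depend on $q$. By \citep[Theorem 5.3]{D}, however, each rail carries mass $\frac1{1+q}$.
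\end{Ex}

\section{Nowhere dense supports and vanishing absolutely continuous components}\label{sec:main}
We now show that the geometric copulas are the only exceptions in the two classes named in the title of this section. We first recover the rays and arcs from the support or from the null sets. This yields functional equations for $h$, which we then solve by studying the set on which $h$ fails to be locally affine.

\subsection{Recovering rays and arcs}
\begin{Lemma}\label{lem:top}
Let $\supp(\mu_C)$ be nowhere dense. Then every increasing curve in $Z$ lies in a ray $\G_c$ with $c\in\Sigma$, and every decreasing curve in $Z$ lies in an arc $\F_r$ with $r\in\Lambda$.
\end{Lemma}
\begin{proof}
The closed sets $\Sigma$ and $\Lambda$ are nowhere dense. On an increasing curve in $Z$ the function $\ell$ is strictly monotone, so $\ell\notin\Lambda$ on a dense subset of the curve. By Corollary \ref{cor:supp}, $b/a\in\Sigma$ on this subset, and by continuity on the whole curve. As $\Sigma$ contains no interval, $b/a$ is constant. On a decreasing curve $b/a$ is strictly monotone, and the same argument shows that $\ell$ is constant with value in $\Lambda$. Now apply Remark \ref{rem:curves}.
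\end{proof}

\begin{Lemma}\label{lem:meas}
Let $\mu_C^{abs}=0$ and $\mu_C\ll\mu_{\tilde C}$. Then $H$ maps every $\G_c$, $c\in\Sigma$, into a ray $\tilde\G_{\tilde c}$ with $\tilde c\in\tilde\Sigma$, and every $\F_r$, $r\in\Lambda$, into an arc $\tilde\F_{\tilde r}$ with $\tilde r\in\tilde\Lambda$.
\end{Lemma}
\begin{proof}
The image of $m$ under $H$ is orthogonal to planar Lebesgue measure and absolutely continuous with respect to $\tilde m$. It is therefore concentrated on the set $\tilde N$ from Corollary \ref{cor:supp}$(ii)$. Consider the locally Lipschitz functions
\[
\alpha(a,b)=\tilde\ell(h(a),h(b)),\qquad \beta(a,b)=h(b)/h(a)
\]
on $Q$. By Lemma \ref{lem:null}, at almost every point of $\nu$-almost every ray and of $\rho$-almost every arc we have $\alpha\le\tilde z_0$, and moreover $\alpha\in\tilde\Lambda_0$ or $\beta\in\tilde\Sigma_0$.

Parametrize such a ray by $a$. For $a<a'$, monotonicity and homogeneity of $\tilde\ell$ give
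\[
\frac{\alpha(a',ca')}{\alpha(a,ca)}\ge\min\left\{\frac{h(a')}{h(a)},\frac{h(ca')}{h(ca)}\right\}.
\]
So $\alpha$ is locally bi-Lipschitz along the ray and avoids the null set $\tilde\Lambda_0$ almost everywhere. Hence $\beta\in\tilde\Sigma_0$ almost everywhere. Locally Lipschitz functions map null sets to null sets, so the range of $\beta$ on the ray is an interval of length zero. Thus $\beta$ is constant there, with value in $\tilde\Sigma$.

Along an arc, $h(b)$ decreases while $h(a)$ increases, so $\beta$ is locally bi-Lipschitz in $a$. The same reasoning shows that $\alpha$ is constant on $\rho$-almost every arc, with value in $\tilde\Lambda$.

The parameters covered so far are dense in $\Sigma$ and $\Lambda$. Since $\alpha,\beta$ are continuous and $\tilde\Sigma,\tilde\Lambda$ are closed in $(0,\infty)$, these conclusions and the bound $\alpha\le\tilde z_0$ extend to all $c\in\Sigma$ and $r\in\Lambda$. Remark \ref{rem:curves} completes the proof.
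\end{proof}

Until Theorem \ref{thm:main} we assume that one of the following holds:
\begin{itemize}
\item[(A)] $\supp(\mu_C)=\supp(\mu_{\tilde C})$, and this set is nowhere dense;
\item[(B)] $\mu_C$ and $\mu_{\tilde C}$ are equivalent, and $\mu_C^{abs}=0$.
\end{itemize}
Both conditions are symmetric in $C$ and $\tilde C$. We write $\theta=1/\ell(1,1)\in[\frac12,1)$.

\begin{Lemma}\label{lem:net}
Under (A) or (B) the following assertions hold:
\begin{itemize}
\item[$(i)$] $\{H(\G_c)\colon c\in\Sigma\}=\{\tilde\G_c\colon c\in\tilde\Sigma\}$.
\item[$(ii)$] $h(\Lambda)=\tilde\Lambda$, and for $r\in\Lambda$ we have $H(\F_r)=\tilde\F_{h(r)}$ and $h(\theta r)=\tilde\theta h(r)$.
\item[$(iii)$] $h$ is affine on every component of $(0,z_0)\setminus\Lambda$.
\item[$(iv)$] If $h(a)=ka^p$ on an open interval, then $p=1$.
\end{itemize}
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:top} or Lemma \ref{lem:meas}, both $H$ and $H^{-1}$ map the rays in question into rays and the arcs into arcs. Distinct rays are disjoint, as are distinct arcs, so these inclusions are equalities. Taking suprema of the first coordinate in $H(\F_r)=\tilde\F_{\tilde r}$ gives $\tilde r=h(r)$. Since $(\theta r,\theta r)\in\F_r$, assertions $(i)$ and $(ii)$ follow.

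On a component $J$ of $(0,z_0)\setminus\Lambda$ the generator $\psi$ is affine, and by $(ii)$ so is $\tilde\psi$ on $h(J)$. This proves $(iii)$, and also $(iv)$ under (A). Under (B), both $D^-\psi$ and $D^-\tilde\psi$ have derivative zero almost everywhere by Corollary \ref{cor:supp}$(iii)$. On the given interval $h'=D^-\psi/(D^-\tilde\psi\circ h)$, so $h''=0$ almost everywhere and $p=1$.
\end{proof}

\subsection{The break set}
Let $B$ be the set of all $a\in(0,z_0)$ such that $h$ is not affine on any neighbourhood of $a$. It is closed in $(0,z_0)$, and $B\subseteq\Lambda$ by Lemma \ref{lem:net}$(iii)$. This inclusion is the source of rigidity: every break of $h$ comes with an arc, and that arc restricts the other breaks.

\begin{Lemma}\label{lem:zero}
Assume (A) or (B). If $B$ does not accumulate at $0$, then $\tilde C=C$.
\end{Lemma}
\begin{proof}
If $B$ is empty, then $h$ is linear and Lemma \ref{lem:power}$(ii)$ applies. Otherwise let $r_0=\min B$, and rescale $\tilde\psi$ so that $h$ is the identity on $[0,r_0]$. As $r_0\in\Lambda$ and $\F_{r_0}\subseteq(0,r_0)^2$, we get $\tilde\F_{r_0}=\F_{r_0}$. Thus $\tilde\theta=\theta$, and $h(\theta r)=\theta h(r)$ for all $r\in\Lambda$. In particular, $h$ fixes every point of $\Lambda\cap[r_0,r_0/\theta]$.

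If this set contains some $r_1>r_0$, then $h$ is the identity on $[0,r_1]$ by Lemma \ref{lem:net}$(iii)$. If not, then $\Lambda$ has a smallest element $r_1>r_0$, because $\sup\Lambda=z_0>r_0$. The function $h$ is affine on $[r_0,r_1]$, and this interval contains $\theta r_1$. The equation $h(\theta r_1)=\theta h(r_1)$ forces this affine function to be linear, and it fixes $r_0$. In both cases $h$ is the identity on $[0,r_1]$, which contradicts $r_0\in B$.
\end{proof}

\begin{Lemma}\label{lem:prop}
Under (A) or (B) the following assertions hold:
\begin{itemize}
\item[$(i)$] Let $(a,b)\in\G_c$ with $c\in\Sigma$, or let $(a,b)\in\F_r$ with $r\in\Lambda$ and $b/a\notin\Sigma$. Then $a\in B$ if and only if $b\in B$. In particular, this equivalence holds on all of $\F_r$ if $r\in B$.
\item[$(ii)$] If $r\in\Lambda$ is not isolated in $\Lambda$, and $(a,b)\in\F_r$ with $b/a\notin\Sigma$, then $a,b\notin B$.
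\end{itemize}
\end{Lemma}
\begin{proof}
Along $\G_c$ we have $h(ca)=\tilde c\,h(a)$ for a constant $\tilde c$, which gives the equivalence there. Now let $(a_0,b_0)\in\F_r$ with $b_0/a_0\notin\Sigma$. This point is not in the closure of any $\G_c$ with $c\in\Sigma$. By Lemma \ref{lem:net}$(i)$ the corresponding statement holds for its image, so $h(b_0)/h(a_0)\notin\tilde\Sigma$. Therefore $\ell(a,b)=p_1a+p_2b$ near $(a_0,b_0)$, and $\tilde\ell(a,b)=\tilde p_1a+\tilde p_2b$ near $H(a_0,b_0)$. All four coefficients are positive because arcs are decreasing curves. For $(a,b)$ near $(a_0,b_0)$, Lemma \ref{lem:net}$(ii)$ yields
\begin{equation}\label{eq:pex}
p_1a+p_2b=r'\in\Lambda\quad\Longrightarrow\quad\tilde p_1h(a)+\tilde p_2h(b)=h(r').
\end{equation}
With $r'=r$ we see that $h$ is affine near $a_0$ if and only if it is affine near $b_0$. If $r\in B$, then $r<z_0$, so the remaining points of $\F_r$ lie on rays $\G_c$ with $c\in\Sigma$. This proves $(i)$.

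For $(ii)$, take $r_j\in\Lambda\setminus\{r\}$ with $r_j\to r$ and put $\varepsilon_j=(r_j-r)/p_2$. Subtract \eqref{eq:pex} for $r$ from \eqref{eq:pex} for $r_j$, keeping $a$ fixed. For large $j$ this shows that $h(b+\varepsilon_j)-h(b)$ is constant for $b$ in a fixed interval around $b_0$. On that interval $h$ is thus affine along arithmetic progressions of arbitrarily small step, hence affine by continuity. So $b_0\notin B$, and $a_0\notin B$ by $(i)$.
\end{proof}

\begin{Lemma}\label{lem:lattice}
Assume (A) or (B), and let $B$ accumulate at $0$. Then $q:=c_+=1/c_-$ is finite, $\Sigma\subseteq\{1/q,1,q\}$, and after rescaling $\psi$ we have $B=q^{\Z}\cap(0,z_0)$.
\end{Lemma}
\begin{proof}
If $\Sigma$ were non-lattice, $h$ would be linear near $0$ by Lemma \ref{lem:power}$(iii)$ and Lemma \ref{lem:net}$(iv)$. So $\Sigma$ is lattice, and in particular countable. We proceed in three steps.

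\emph{Step 1: $c_->0$ and $c_+<\infty$.} Suppose that $c_-=0$ and let $r\in B$. On $\F_r$ the coordinate $b$ runs through $(0,r)$, and $a\uparrow r$ as $b\downarrow0$. By Lemma \ref{lem:prop}$(i)$, $B$ accumulates at $r$. Hence the relatively closed set $B$ has no isolated points, and its non-empty open subset $B\cap(0,r)$ is uncountable. On the other hand, $r$ is not isolated in $\Lambda$, and only countably many points of $\F_r$ satisfy $b/a\in\Sigma$. So $B\cap(0,r)$ is countable by Lemma \ref{lem:prop}$(ii)$, a contradiction. The case $c_+=\infty$ is symmetric. Consequently $\Sigma$ is finite and contains $c_-$ and $c_+$.

\emph{Step 2: $B$ has no accumulation point in $(0,z_0)$.} If $r$ is such a point, then $B\cap(c_-r,r)$ is finite by Lemma \ref{lem:prop}$(ii)$. So $B$ never accumulates from the left at a point of $(0,z_0)$. Suppose that it accumulates at $b\in(0,z_0)$ from the right. Choose $r\in B\cap(b,b/c_-)$ and $a$ with $(a,b)\in\F_r$. As $\F_r$ is a decreasing curve, Lemma \ref{lem:prop}$(i)$ shows that $B$ accumulates at $a$ from the left, which is impossible.

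\emph{Step 3: $B$ is a geometric progression.} By Step 2 we can list $B$ as an increasing sequence $(\xi_k)$, indexed by $\Z$ or by an initial segment of $\Z$, with $\xi_k\to0$ as $k\to-\infty$. We have $\G_{c_-}=\{(a,c_-a)\colon0<a<z_0\}$. So by Lemma \ref{lem:prop}$(i)$, multiplication by $c_-$ maps $B$ increasingly onto $B\cap(0,c_-z_0)$. The same applies to $1/c_+$. Thus there are integers $n,n'\ge1$ with
\[
c_-\xi_k=\xi_{k-n},\qquad \xi_k/c_+=\xi_{k-n'}\qquad\text{for all }k.
\]
The arc $\F_{\xi_k}$ is the graph of a decreasing bijection from $(\xi_{k-n'},\xi_k)$ onto $(\xi_{k-n},\xi_k)$ that matches the points of $B$ in these intervals. Hence $n=n'$ and $c_+=1/c_-$.

Suppose that $n\ge2$. Then $(\xi_{k-1},\xi_{k-n+1})\in\F_{\xi_k}$. By concavity this point lies on or above the chord $a+b=\xi_k+\xi_{k-n}$ that joins the endpoints of the arc. For the gaps $d_k=\xi_k-\xi_{k-1}$ this means $d_{k-(n-1)}\ge d_k$. Iterating contradicts $d_k\to0$ as $k\to-\infty$. So $n=1$, and after rescaling $B=q^{\Z}\cap(0,z_0)$.

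Finally, for $c\in\Sigma$ and small $a\in B$ we have $ca\in B$. Therefore $\Sigma\subseteq q^{\Z}\cap[1/q,q]$.
\end{proof}

\begin{Lemma}\label{lem:final}
Assume (A) or (B), and let $B$ accumulate at $0$. Then $C$ is geometric, and $\tilde C=C^{(u)}$ for an admissible $u\ne q$.
\end{Lemma}
\begin{proof}
Normalize $\psi$ as in Lemma \ref{lem:lattice}. Since $H$ maps $\G_{1/q}$ onto a ray, there is $u>1$ with $h(a/q)=h(a)/u$ on $(0,z_0)$. As $h$ is affine between consecutive points of $B$, we have $h=h_u$ after rescaling $\tilde\psi$. Here $u\ne q$ because $B$ is not empty. Applying $h(\theta r)=\tilde\theta h(r)$ to some $r\in B$ gives $\tilde\theta=h_u(\theta)$.

Suppose that there is $r\in\Lambda\setminus q^{\Z}$. The interval $(r/q,r)$ contains exactly one power $q^i$, and $q^i\in B$. Let $b\in(r/q,r)$ be such that $(q^i,b)\in\F_r$. If $b/q^i\in\Sigma$, then $b\in q^{\Z}$; otherwise $b\in B$ by Lemma \ref{lem:prop}$(i)$. In both cases $b=q^i$, so $\theta r=q^i$. It follows that
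\[
u^i=h(\theta r)=h_u(q^i/r)\,h_u(r)=u^i\,h_u(1/r)\,h_u(r).
\]
Write $u=q^p$ with $p\ne1$. The function $h_u$ interpolates $a\mapsto a^p$ linearly between the points of $q^{\Z}$. Outside $q^{\Z}$ it is therefore strictly larger than $a^p$ if $p>1$, and strictly smaller if $p<1$. Hence $h_u(1/r)h_u(r)\ne1$, a contradiction.

We conclude that $B\subseteq\Lambda\subseteq q^{\Z}$, so \eqref{eq:geo} holds. The convex generator $\tilde\psi=\psi\circ h_u^{-1}$ has a kink at each point of $\tilde\Lambda=h_u(\Lambda)$, so $u$ is admissible. Lemma \ref{lem:net}$(ii)$ and homogeneity give $\tilde\F_1=(h_u\times h_u)(\F_1)$, that is, $\tilde C=C^{(u)}$.
\end{proof}

Lemmas \ref{lem:geo}, \ref{lem:zero} and \ref{lem:final} together prove our main result. Note that a geometric copula has nowhere dense support and no absolutely continuous component.

\begin{theorem}\label{thm:main}
Let $C=C_{\gamma,\vartheta}\in\Cam$. Then the following assertions hold:
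\begin{itemize}
\item[$(i)$] If $\supp(\mu_C)$ is nowhere dense, then $C$ is determined by its support if and only if $(\gamma,\vartheta)$ is not geometric.
\item[$(ii)$] If $\mu_C^{abs}=0$, then $C$ is determined by its null sets if and only if $(\gamma,\vartheta)$ is not geometric.
\item[$(iii)$] If $(\gamma,\vartheta)$ is geometric, then the Archimax copulas with the same support as $C$ are exactly the copulas $C^{(u)}$ with admissible $u$. These are also exactly the Archimax copulas with the same null sets as $C$.
\end{itemize}
\end{theorem}

\begin{Cor}
Let $C=C_{\gamma,\vartheta}\in\Cam$ have nowhere dense support. Then the following assertions hold:
\begin{itemize}
\item[$(i)$] If $\supp(\gamma)$ is bounded or uncountable, or if $\supp(\vartheta)$ has more than three points, then $C$ is determined by its support.
\item[$(ii)$] If the support is symmetric about the diagonal, then $C$ is exchangeable.
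\end{itemize}
\end{Cor}
\begin{proof}
Each condition in $(i)$ contradicts (G1) or (G2). In $(ii)$, the transpose of $C$ is an Archimax copula with the same support. It equals $C$ by Theorem \ref{thm:main} unless $C$ is geometric, and geometric copulas are exchangeable by (G1).
\end{proof}

\begin{Ex}
The discrete copula in \citep[Example 6.8]{D} has $\vartheta=\frac12(\delta_{1/4}+\delta_{3/4})$ and a Williamson measure with five atoms, so it is determined by its support. With the same $\vartheta$ and $\gamma=\sum_{k\ge1}2^{-k}\delta_{3^k}$ the copula is geometric, and uncountably many Archimax copulas share its support. Theorem \ref{thm:main}$(i)$ also applies to some absolutely continuous copulas, for instance when $\gamma$ and $\vartheta$ are uniform distributions on Cantor sets of positive length.
\end{Ex}

\begin{Rem}
Nowhere denseness cannot be dropped from Theorem \ref{thm:main}$(i)$. Suppose that $\psi$ is strict and that $\supp(\vartheta)$ contains an interval $[s_1,s_2]$ with $s_1<s_2$. Replacing $A$ on this interval by the mean of $A$ and its chord changes the copula, but by Corollary \ref{cor:supp} not the support. Apart from this observation and Theorem \ref{thm:outline}, we do not decide which Archimax copulas are determined by a support with interior points.
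\end{Rem}

\section{Related results}\label{sec:rel}
\subsection{Domination by another Archimax copula}
For singular $\vartheta$, and in particular for the singular copulas of \citep[Theorem 6.7$(iii)$]{D}, one-sided absolute continuity already forces equality.

\begin{theorem}\label{thm:dom}
Let $C=C_{\gamma,\vartheta}$, where $\vartheta$ is singular and $\gamma$ has no absolutely continuous component. If $\tilde C\in\Cam$ and $\mu_C\ll\mu_{\tilde C}$, then $\tilde C=C$. In particular, $tC+(1-t)C'\notin\Cam$ for every $t\in(0,1)$ and every copula $C'\ne C$.
\end{theorem}
\begin{proof}
As $\vartheta$ has no atoms, $\Sigma$ is uncountable and $\inf\Sigma=c_-$. Lemma \ref{lem:meas} and Lemma \ref{lem:power}$(iii)$ give $h(a)=ka^p$ on $(0,z_0/2)$. Given $a<z_0$, choose $c\in\Sigma$ with $c<1$ and $\ell(a,ca)<z_0$. The quotient $h(ca')/h(a')$ is constant for $a'\le a$, and it equals $c^p$ for small $a'$. Hence $h(a)=c^{-jp}h(c^ja)=ka^p$ for large $j$, so $h$ is a power function on $(0,z_0)$.

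Fix $r\in\Lambda$. By Lemma \ref{lem:meas}, $\tilde\ell\circ H=\kappa h(r)$ on $\F_r$ for some $\kappa>0$. Homogeneity and continuity give
\[
\tilde\ell(1,c^p)=\kappa\,\ell(1,c)^p,\qquad c_-\le c<c_+ .
\]
If $c_-=0$, then $\kappa=1$ follows by setting $c=0$. If $c_->0$, the right derivative of $\ell(1,\cdot)$ at $c_-$ is $2R\,\vartheta(\{R\})=0$. The convex, non-decreasing function $\tilde\ell(1,\cdot)$ then has right derivative $0$ at $c_-^p$ and is constant on $[0,c_-^p]$. Again $\kappa=1$, and Lemma \ref{lem:power}$(ii)$ yields $\tilde C=C$. The last assertion holds because the mixture differs from $C$ and its measure dominates $\mu_C$.
\end{proof}

\subsection{Unknown margins}
If the margins of a random vector are unknown, its support reveals the support of its copula only up to increasing transformations of the two axes. The last theorem describes what remains identifiable. Its non-lattice condition holds, for instance, whenever $\supp(\vartheta)$ is uncountable.

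\begin{theorem}\label{thm:margins}
Let $C=C_{\gamma,\vartheta}$ have a strict generator and nowhere dense support, and suppose that $\{c/c'\colon c,c'\in\Sigma\}$ is non-lattice. For $\tilde C=C_{\tilde\gamma,\tilde\vartheta}\in\Cam$ the following assertions are equivalent:
\begin{itemize}
\item[$(i)$] There are increasing homeomorphisms $T_1,T_2$ of $\I$ with $(T_1\times T_2)(\supp(\mu_C))=\supp(\mu_{\tilde C})$.
\item[$(ii)$] $\tilde\vartheta=\vartheta$, and $\supp(\tilde\gamma)=t\cdot\supp(\gamma)$ for some $t>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Under $(ii)$, Corollary \ref{cor:supp} gives $\tilde Z=Z/t$, so $T_1=T_2=\tilde\psi(\varphi(\cdot)/t)$ satisfies $(i)$.

Assume $(i)$ and put $h_j=\tilde\varphi\circ T_j\circ\psi$. By Lemma \ref{lem:top}, applied to both copulas, $h_1\times h_2$ maps the rays with $c\in\Sigma$ and the arcs with $r\in\Lambda$ onto the corresponding rays and arcs of $\tilde C$. For $c\in\Sigma$ the quotient $h_2(ca)/h_1(a)$ is thus constant on $(0,\infty)$. So is $h_2(ca)/h_2(c'a)$ for $c,c'\in\Sigma$. Lemma \ref{lem:aux} gives $h_2(a)=k_2a^p$, and then $h_1(a)=k_1a^p$. In particular $\tilde z_0=\infty$.

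Fix $r\in\Lambda$. As $\Sigma$ is nowhere dense, $\F_r$ contains a straight segment that meets no ray $\G_c$ with $c\in\Sigma$. Its image lies in an arc and meets no ray $\tilde\G_c$ with $c\in\tilde\Sigma$, so it is straight as well. Hence a positive linear combination of $a^p$ and $b^p$ is constant on a segment, which forces $p=1$. Both coordinates have the same supremum on an arc, so $k_1=k_2$. It follows that $\tilde\F_1=\F_1$ and $\tilde\Lambda=k_1\Lambda$, which is $(ii)$.
\end{proof}

\section{Appendix}
The following fact about simultaneous Schr\"oder equations is classical; equations of this type are also used to determine Archimedean generators \citep{AFS}. We include the short proof.

\begin{Lemma}\label{lem:aux}
Let $0<z\le\infty$, let $h\colon(0,z)\to(0,\infty)$ be continuous and strictly increasing, and let $E\subseteq(0,1]$ be non-lattice. If $h(ca)/h(a)$ is constant in $a\in(0,z)$ for every $c\in E$, then $h$ is a power function.
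\end{Lemma}
\begin{proof}
Let $P$ be the set of all $c\in(0,1]$ for which this quotient is a constant $\chi(c)$. Then $P$ is closed in $(0,1]$ and closed under multiplication. If $c\le c'$ belong to $P$, then $\chi(c')h(ca/c')=h(ca)=\chi(c)h(a)$, so $c/c'\in P$. Hence $P$ contains every element of $(0,1]$ in the dense group generated by $E$, and $P=(0,1]$. The function $\chi$ is continuous, strictly increasing and multiplicative, so $\chi(c)=c^p$ with $p>0$. Therefore $h(a)/a^p$ is constant.
\end{proof}

\end{document}
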